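# The lattice of optimal matching forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching forests in mixed graphs include both matchings and branchings. Giles described their convex hull, and Takazawa showed that their maximum weight, as a function of the root set, is a valuated delta-matroid. We ask which vectors are integer combinations of the matching forests that attain the maximum.

We prove that Lovász's matching lattice theorem extends to this setting. For every weighted mixed graph, the differences of maximum-weight matching forests generate a lattice containing twice every integer vector of its linear hull. The index is $2^p$, where $p$ counts the Petersen bricks in a decomposition of an auxiliary undirected graph. For rational weights, a basis can be computed in deterministic polynomial time. Hence one can decide, and find, whether some maximum-weight matching forest has a prescribed parity of marked edges. We also separate Giles' inequalities in strongly polynomial time by minimum cut computations.

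## 1 Introduction

Let $G=(V,E,A)$ be a mixed graph with undirected edge set $E$ and arc set $A$. Parallel edges are allowed and loops are not. Put $n=|V|$ and $m=|E\cup A|$. We identify a subset of $E\cup A$ with its incidence vector and write $x(F)=\sum_{e\in F}x(e)$.

An arc $a=uv$ has one *head*, $\partial^-a=v$, and it *enters* $X\subseteq V$ if $v\in X$ and $u\notin X$. Both ends of an undirected edge are heads. We write $\delta^-v$ for the set of arcs with head $v$, and $\delta^{\rm head}v$ for the set of all edges and arcs with head $v$. The edges and the arcs inside $X$ form $E[X]$ and $A[X]$. The vertices covered by a matching $M$ form $\partial M$.

A *matching forest* is a set $F\subseteq E\cup A$ with no cycle in the underlying graph, such that each vertex is a head of at most one member of $F$. Its *roots* are the vertices that are heads of no member. It is *perfect* if it has no root, and a *branching* if it consists of arcs.

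For a finite nonempty set $\mathcal X$ of integer vectors, let $L(\mathcal X)$ be the lattice generated by the differences of its members. Let $\bar L(\mathcal X)$ be the set of integer vectors in the real span of $L(\mathcal X)$, and put
$$\tau(\mathcal X)=\bar L(\mathcal X)/L(\mathcal X).$$
This finite group is trivial exactly when every integer point of the affine hull of $\mathcal X$ is an integer affine combination of $\mathcal X$.

### 1.1 Background

Giles [11] found maximum-weight matching forests in polynomial time. He also proved that the convex hull of the matching forests is given by
$$x\ge0,\qquad x(\delta^{\rm head}v)\le1\quad(v\in V),\tag{1}$$
$$x(\gamma(\mathcal L))\le|{\cup\mathcal L}|-\tfrac12(|\mathcal L|+1)\quad(\mathcal L\text{ a subpartition of }V,\ |\mathcal L|\text{ odd}),\tag{2}$$
where $\gamma(\mathcal L)=E[\cup\mathcal L]\cup\bigcup_{X\in\mathcal L}A[X]$. Schrijver [19] showed that this system is totally dual integral. Takazawa [21] gave an $O(n^3)$ algorithm, and proved that the maximum weight $f_{MF}(S)$ of a matching forest with root set $S$ is a valuated delta-matroid. Later work treats equitable partitions [15] and the more general weighted linear matroid parity problem [14].

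Integer combinations are understood for the two special cases. For branchings, Frank's covering theorem [9] gives the integer decomposition property, so $\tau$ is trivial on every face. For perfect matchings, Lovász [16] proved that $\tau$ is an elementary abelian 2-group, with one factor for each Petersen brick. Bases consisting of perfect matchings are constructed in [1, 4, 20]. To our knowledge, the lattice has not been studied for matching forests.

### 1.2 Contributions

Our main result is that mixing arcs with edges creates no new kind of obstruction.

**Theorem 1.** *Let $\mathcal F$ be the set of maximum-weight matching forests of a mixed graph $G$ with weights $w\in\mathbf R^{E\cup A}$. Then*
$$\tau(\mathcal F)\cong(\mathbf Z/2\mathbf Z)^p,$$
*where $p$ is the number of Petersen bricks in the decomposition constructed in § 3. In particular, $2z\in L(\mathcal F)$ for every $z\in\bar L(\mathcal F)$. If $w$ is rational, then $p$ and a basis of $L(\mathcal F)$ can be computed in deterministic polynomial time.*

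Since $w$ is arbitrary, the theorem covers every nonempty face of Giles' polytope. Examples are the perfect matching forests and the matching forests attaining $f_{MF}(S)$.

**Corollary 2.** *Given rational weights $w$, labels $\ell\in\mathbf Z^{E\cup A}$, and integers $q\ge2$ and $r$, one can in deterministic polynomial time find $F\in\mathcal F$ with $\ell(F)\not\equiv r\pmod q$, or determine that none exists.*

For $q=2$, this extends the use of Lovász's theorem to find perfect matchings with a prescribed parity of red edges [8].

The proof of Theorem 1 replaces the exponentially many forest constraints by a laminar family of bounds on arc sets. Edmonds' branching algorithm [6] supplies bounds that preserve the optimal value. These do not even preserve the dimension of the optimal face (Remark 12). The new step, in § 2, is a second family of bounds which makes the lattice exactly right, although the relaxed solutions may still contain cycles. In § 3 we pass to perfect matchings and apply Lovász's theorem.

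We also consider convex combinations. Membership in Giles' polytope can be tested by the ellipsoid method [13], but we know of no earlier counterpart of the combinatorial algorithm of Padberg and Rao [17]. We give one in § 4.

**Theorem 3.** *For a rational vector $x$ satisfying (1), a most violated inequality (2), if there is one, can be found in strongly polynomial time. The algorithm uses the tree construction of Bárász, Becker and Frank [2] once, followed by $O(n^2)$ minimum cut computations in networks with $O(n+m)$ nodes.*

## 2 Matching forests and laminar constraints

This section constructs a relaxation whose optimal solutions generate $L(\mathcal F)$.

Suppose that we append coordinates to the members of $\mathcal X$, each an affine function of the old coordinates with integer coefficients. Forgetting them maps the new $L$ and $\bar L$ isomorphically onto the old ones. We call this an *integral extension*.

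Add to $G$ two vertices $o,o'$, an undirected edge $oo'$, and arcs $ov$ for $v\in V$, all of weight zero. The matching forests of $G$ correspond to the perfect matching forests of the new graph by an integral extension. Then add arcs of sufficiently negative weight to make the directed part strongly connected. Thus, in §§ 2–3.3, **we assume that $(V,A)$ is strongly connected and that $\mathcal F\ne\emptyset$ is the set of maximum-weight perfect matching forests.**

A *selection* is a set $x\subseteq E\cup A$ such that each vertex is a head of exactly one member. Its undirected part $M=x\cap E$ is a matching. Counting heads shows that every cycle in a selection is a directed cycle of arcs. Hence the perfect matching forests are the selections without directed cycles.

### 2.1 Optimal branchings for all root sets

We first record the structure given by Edmonds' contraction procedure [6] when it is run without a root. See [3, 10] for this point of view.

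**Lemma 4.** *There are a laminar family $\mathcal H$ containing $V$ and all singletons, and numbers $y(X)$ for $X\in\mathcal H\setminus\{V\}$, positive when $|X|\ge2$, such that*
$$-w(a)\ge\sum_{X\in\mathcal H:\ a\text{ enters }X}y(X)\qquad(a\in A).$$
*Moreover, if $A^\circ$ is the set of arcs attaining equality, then $(X,A^\circ[X])$ is strongly connected for every $X\in\mathcal H$.*

*Proof.* Start with the singletons and $y(\{v\})=\min\{-w(a)\mid a\in\delta^-v\}$. As long as there are several maximal sets, each is entered by an arc attaining equality. These arcs contain a directed cycle on the maximal sets. Add the union $X$ of the sets on this cycle. If $X\ne V$, raise $y(X)$ from zero until an arc entering $X$ attains equality. At the end, discard the sets $X\neq V$ with $|X|\ge2$ and $y(X)=0$. □

Consider the constraints
$$x(A[X])\le|X|-1\qquad(X\in\mathcal H).\tag{3}$$
A selection with matching $M$ satisfies (3) exactly when it enters every $X\in\mathcal H$ disjoint from $\partial M$. In that case $M\ne\emptyset$ and
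$$w(x)\le\omega(M):=w(M)-\sum_{X\in\mathcal H:\ X\cap\partial M=\emptyset}y(X).\tag{4}$$
Call a selection *regular* if its arcs lie in $A^\circ$ and it enters each $X\in\mathcal H$ exactly once if $X\cap\partial M=\emptyset$, and not at all otherwise. The regular selections are those satisfying (3) with equality in (4).

A *level* is a set $X\in\mathcal H$ with $|X|\ge2$. Its *children* are its maximal proper subsets in $\mathcal H$. Let $D_X$ be the digraph whose nodes are the children and whose arcs are the arcs of $A^\circ$ joining distinct children. It is strongly connected, and every arc of $A^\circ$ belongs to exactly one $D_X$.

For a regular selection $x$, let $x_X$ be its set of arcs in $D_X$, and let $S_X(x)$ be the set of children not entered by $x_X$. Every other child is entered exactly once. There are two cases:

- If $X$ meets $\partial M$, then $S_X(x)$ consists of the children meeting $\partial M$.
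- Otherwise, $S_X(x)$ consists of the child containing the head of the arc of $x$ that enters $X$.

The level $X$ is *cyclic* in $x$ if $x_X$ contains a directed cycle of $D_X$.

Let $X\in\mathcal H$ and $\emptyset\ne R\subseteq X$. An *$(X,R)$-branching* is a branching in $A^\circ[X]$ that enters each $Y\in\mathcal H$ with $Y\subseteq X$ exactly once if $Y\cap R=\emptyset$, and not at all otherwise.

**Lemma 5.**

(i) *An $(X,R)$-branching always exists.*

(ii) *$\mathcal F$ consists of the regular selections without directed cycles whose matching maximizes $\omega$ over the nonempty matchings. Every such maximizer occurs in $\mathcal F$.*

(iii) *A regular selection has a directed cycle inside $X\in\mathcal H$ if and only if some level $Y\subseteq X$ is cyclic in it.*

*Proof.* (i) We use induction, the singleton case being trivial. Take a branching of $D_X$ whose roots are the children meeting $R$. In each such child $C$, use the root set $R\cap C$. In every other child, use the head of the entering arc.

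(ii) Every perfect matching forest satisfies (3). By (i) with $X=V$ and $R=\partial M$, the bound (4) is attained by a perfect matching forest for each $M\ne\emptyset$.

(iii) The smallest member of $\mathcal H$ containing a directed cycle is cyclic. Conversely, consider the union of the children on a directed cycle of $x_Y$. It avoids $\partial M$ and no arc of $x$ enters it, so it contains a directed cycle of $x$. □

Let $a$ be an arc of $D_X$ entering a child $C$. A *graft on $a$* is the union of $\{a\}$ and a $(C,\{\partial^-a\})$-branching. To *regraft* a regular selection $x$ at $X$ is to replace, for every child $C\notin S_X(x)$, the arcs with head in $C$ by a graft on some arc of $D_X$ entering $C$.

The result is regular and has the same matching. Only level $X$ and the levels inside those children change. By Lemma 5(iii), the latter levels are not cyclic afterwards.

### 2.2 Interchangeable arcs

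Let $D$ be a strongly connected digraph without loops, with node set $N$. For nonempty $S\subseteq N$, call an arc $uv$ *$S$-usable* if $v\notin S$ and $u$ is reachable from $S$ in $D-v$. Every arc of a branching with root set $S$ is $S$-usable. We also have the following.

**(EX)** If $a,a'$ are $S$-usable and have the same head $v$, then there is a branching $B\ni a$ with root set $S$ such that $B-a+a'$ is also a branching.

To see this, first span the nodes reachable from $S$ in $D-v$, then add $a$, and then extend to all nodes.

Now let $\sim$ be an equivalence relation on the arcs such that equivalent arcs have the same head. Call $S$ *coherent* if any two $S$-usable arcs with the same head are equivalent. Call an arc *live* if it is $S$-usable for some coherent $S$. The next lemma shows that laminar bounds can force the correct equivalence class at every node, for all coherent root sets at once.

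**Lemma 6.** *From $(D,\sim)$ one can construct in polynomial time a laminar family $\mathcal B$ of arc sets, with nonnegative integer upper bounds, such that the following hold for every coherent $S$.*

(a) *Every branching with root set $S$ obeys the bounds.*

(b) *Let $B$ be a set of live arcs obeying the bounds, with exactly one arc into each node outside $S$ and none into $S$. Then every arc of $B$ is equivalent to an $S$-usable arc.*

*Proof.* We use induction on $|N|$. For $u\ne v$, let $\Gamma_v(u)$ be the nonempty set of $\{u\}$-usable arcs into $v$. For an equivalence class $\kappa$ of arcs into $v$, put
$$U_\kappa=\{u\in N-v\mid\Gamma_v(u)\subseteq\kappa\}.$$
Call the nonempty sets $U_\kappa$ the *sides* of $v$. They are pairwise disjoint and have two further properties.

**(S1)** Every arc leaving $U_\kappa$ has head $v$ and belongs to $\kappa$. Indeed, an arc $uu'$ with $u'\ne v$ gives $\Gamma_v(u')\subseteq\Gamma_v(u)$, and an arc $uv$ lies in $\Gamma_v(u)$.

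**(S2)** A coherent set avoiding $v$ lies in one side of $v$. By (S1), every live arc into $v$ therefore has its tail in a side.

If no node has two sides, then live arcs with a common head are equivalent, and $\mathcal B=\emptyset$ suffices.

Otherwise, fix a node $v$ with sides $U_1,\dots,U_t$, where $t\ge2$. Obtain $D_i$ by contracting $N\setminus U_i$ to a single node, again called $v$, and deleting loops. It is strongly connected and has fewer nodes than $D$. By (S1), its arc set $A_i$ consists of the arcs with head in $U_i$ and the arcs from $U_i$ to $v$. Hence the sets $A_i$ are pairwise disjoint.

Let $\mathcal B_i$ be given by induction for $D_i$ and the restriction of $\sim$. Let $\mathcal B$ consist of the members of all $\mathcal B_i$, with their bounds, and of the sets $A_i$, with bounds $|U_i|$. This family is laminar. Since $t\ge 2$ and $\sum_i|U_i|\le|N|-1$, there are $O(|N|)$ recursive calls in total.

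For coherent $S$, let $S_i$ be its image in $D_i$. Thus $v\notin S_i$ if and only if $S\subseteq U_i$. We claim that *an arc of $A_i$ is $S$-usable in $D$ if and only if it is $S_i$-usable in $D_i$.*

For an arc with head $v$, both conditions say that $S\subseteq U_i$ and that the tail is reachable from $S$ inside $U_i$. Consider an arc with head $h\in U_i$. Paths of $D-h$ project to walks of $D_i-h$, which gives one direction. For the other, we use two facts.

- Every node outside $U_i$ is reachable from $v$ in $D-U_i$, since a simple path from $v$ that enters $U_i$ cannot leave it.
- If $S\not\subseteq U_i$, then $v$ is reachable from $S$ in $D-U_i$, since $S$ contains $v$ or lies in another side.

These facts let us lift paths from $S_i$ in $D_i-h$ to walks from $S$ in $D-h$, and the claim follows. In particular, $S_i$ is coherent, and the arcs of $A_i$ that are live in $D$ are live in $D_i$.

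To prove (a), let $B$ be a branching with root set $S$. By (S1) and (S2), it has an arc from $U_i$ to $v$ exactly when $S\subseteq U_i$. In that case its path from $S$ to $v$ lies in $U_i+v$. So in $D_i$ no directed cycle of $B\cap A_i$ passes through $v$, and there is none inside $U_i$. Thus $B\cap A_i$ is a branching of $D_i$ with root set $S_i$. It has at most $|U_i|$ arcs and obeys the bounds of $\mathcal B_i$.

To prove (b), suppose first that $v\notin S$, say $S\subseteq U_j$. The arc of $B$ into $v$ is live, so its tail lies in some $U_i$. If $i\ne j$, then $|B\cap A_i|=|U_i|+1$, which violates a bound. Hence $i=j$. Whether or not $v\in S$, each $B\cap A_i$ now satisfies the hypotheses of (b) for $D_i$ and $S_i$. Induction and the claim settle all arcs with head in $U_1\cup\dots\cup U_t\cup\{v\}$.

Let $h$ be any remaining node. Every coherent set avoiding $h$ contains $v$ or lies in a side of $v$, so it reaches $v$ in $D-h$. The arcs of $\Gamma_h(v)$ are therefore usable for every such set. Thus every live arc into $h$ is equivalent to them, and they are $S$-usable if $h\notin S$. □

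### 2.3 A relaxation with the same lattice

For each level $X$, let $\mathcal S_X=\{S_X(F)\mid F\in\mathcal F\}$. Relate two arcs of $D_X$ if they enter the same child and are both $S$-usable for some $S\in\mathcal S_X$. Let $\sim$ be the equivalence relation that this generates. Then every member of $\mathcal S_X$ is coherent. Let $\mathcal B_X$ be given by Lemma 6.

Let $A^*$ be the set of arcs used by members of $\mathcal F$. For $F\in\mathcal F$, the set $F_X$ is a branching of $D_X$ with root set $S_X(F)$. Hence every arc of $A^*$ in $D_X$ is usable for some member of $\mathcal S_X$, and is live.

**Lemma 7.** *Let $a,a'\in A^*$ be equivalent arcs of $D_X$. Any graft on $a$ and any graft on $a'$ differ by a vector of $L(\mathcal F)$.*

*Proof.* Join $a$ to $a'$ by a chain of related arcs, and choose arbitrary grafts on the intermediate arcs. It then suffices to treat two arcs $a,a'$, possibly equal, that enter the same child and are $S_X(F)$-usable for some $F\in\mathcal F$.

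Take $B$ from (EX). Regraft $F$ at $X$ in two ways, along $B$ and along $B-a+a'$. Use the given grafts on $a$ and $a'$, and identical grafts on the other arcs. Neither result has a cyclic level, so both belong to $\mathcal F$ by Lemma 5. Their difference is the difference of the two grafts. □

Call a selection $x\subseteq E\cup A^*$ *feasible* if it satisfies (3) and the bounds of every $\mathcal B_X$. The arc sets in these constraints form a laminar family, because the members of $\mathcal B_X$ consist of arcs of $D_X$. Let $\mathcal Y$ be the set of maximum-weight feasible selections.

**Theorem 8.** *We have $\mathcal F\subseteq\mathcal Y$ and $L(\mathcal Y)=L(\mathcal F)$.*

*Proof.* Members of $\mathcal F$ are feasible by Lemma 6(a). By (4) and Lemma 5(ii), $\mathcal Y$ therefore consists of the feasible regular selections whose matching maximizes $\omega$, and it contains $\mathcal F$.

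We show that each $x\in\mathcal Y$ is congruent modulo $L(\mathcal F)$ to a member of $\mathcal F$, by induction on the number of cyclic levels. If there is none, then $x\in\mathcal F$. Otherwise, let $X$ be a minimal cyclic level, and put $S=S_X(x)$ and $M=x\cap E$.

There is $F\in\mathcal F$ with $S_X(F)=S$. If $X$ meets $\partial M$, take $F$ with matching $M$. If not, take $F$ containing the arc of $x$ that enters $X$, which is possible because this arc lies in $A^*$.

Let $C\notin S$ be a child of $X$. The arcs of $F$ with head in $C$ form a graft. So do the arcs of $x$ with head in $C$, by the minimality of $X$ and Lemma 5(iii). By Lemma 6(b) and the coherence of $S$, these two grafts lie on equivalent arcs.

Regraft $x$ at $X$ using the grafts of $F$, and call the result $x'$. Lemma 7 gives $x-x'\in L(\mathcal F)$. At every level, $x'$ agrees with $x$ or with $F$, and at $X$ it agrees with $F$. It is also regular with matching $M$. Hence $x'\in\mathcal Y$, and $x'$ has fewer cyclic levels. □

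## 3 The lattice theorem

We now determine $\tau(\mathcal Y)$, which equals $\tau(\mathcal F)$ by Theorem 8.

### 3.1 Reduction to perfect matchings

The constructions below are of a standard kind [22, 23]. Since a projection can change $\tau$, we check that they do not.

**Lemma 9.** *There is a weighted undirected graph $H$ of polynomial size, with set $\mathcal M$ of maximum-weight perfect matchings, and an integer linear map sending $\mathcal M$ onto $\mathcal Y$ and inducing $\tau(\mathcal M)\cong\tau(\mathcal Y)$.*

*Proof.* Write the laminar constraints as $x(Z)\le c(Z)$ for $Z\in\mathcal Z$. Here $\mathcal Z$ consists of $Z_0=A^*$ and of distinct nonempty proper subsets of $A^*$. Build a graph with degree prescriptions $b$ as follows.

- Keep $(V,E)$, with $b=1$ on $V$.
- For each $Z\in\mathcal Z$, add adjacent nodes $Z',Z''$ with $b(Z')=b(Z'')=c(Z)$. If $Z$ has parent $P$ in $\mathcal Z$, add the edge $Z''P'$.
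- Represent $a\in A^*$ by an edge of weight $w(a)$ from $\partial^-a$ to $Z'$, where $Z$ is the smallest member of $\mathcal Z$ containing $a$.
- Add nodes $s,s'$ with $b(s)=b(s')=|V|$, forming a triangle with $Z_0''$. If $|V|$ is odd, increase $b(Z_0'')$ by one.

All other new edges have weight zero. A *perfect $b$-matching* is a nonnegative integer edge vector with degrees $b$. Its restriction $x$ to $E\cup A^*$ is a selection, and this determines the other values:

- The edge $Z'Z''$ has value $c(Z)-x(Z)$, and $Z''P'$ has value $x(Z)$.
- The edges $Z_0''s$ and $Z_0''s'$ have value $\lceil|V|/2\rceil-x(E)$, and $ss'$ has value $\lfloor|V|/2\rfloor+x(E)$.

These values are all nonnegative exactly when $x$ is feasible. So the maximum-weight perfect $b$-matchings form an integral extension of $\mathcal Y$.

Next, attach to each new node $u$ a pendant node with $b=1$, by an edge of weight zero, and increase $b(u)$ by one. This is again an integral extension.

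We now split the new nodes $u$ one at a time. Let $\mathcal X$ be the current set of optimal solutions, and delete the edges that it never uses. Replace $u$ by copies $u_1,\dots,u_{b(u)}$, each with $b=1$. Replace each edge $e$ at $u$ by copies $e_i$ at $u_i$, of the same weight. Let $\pi$ add up the copies of each edge. The new optimal set $\mathcal X'$ consists of all lifts of members of $\mathcal X$, so $\pi(L(\mathcal X'))=L(\mathcal X)$.

Let $K$ be the lattice of integer vectors in $\ker\pi$ with degree zero at every $u_i$. These are integer matrices with zero row and column sums. If $d$ is the pendant edge at $u$, then $K$ is generated by the vectors
$$e_i-e_j-d_i+d_j\qquad(e\ne d,\ i\ne j).$$
Each of these is the difference of two lifts of a solution using $e$. Hence $K\subseteq L(\mathcal X')$. As $\bar L(\mathcal X')\cap\ker\pi\subseteq K$, the induced map $\tau(\mathcal X')\to\tau(\mathcal X)$ is injective.

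Given $z\in\bar L(\mathcal X)$, lift it by placing all its values at $u$ on the copies at $u_1$. This integer vector has degree zero at every $u_i$. It therefore differs from a preimage of $z$ in the real span of $L(\mathcal X')$ by a vector in the real span of $K$. So it lies in $\bar L(\mathcal X')$, and the induced map is surjective.

After all splittings we have $b=1$ everywhere, and the resulting graph is $H$. □

### 3.2 Optimal perfect matchings

Consider a connected graph in which every edge lies in a perfect matching. A cut is *tight* if every perfect matching contains exactly one of its edges. Contracting either shore of a nontrivial tight cut gives two smaller graphs. Repeating this yields graphs without nontrivial tight cuts, called *braces* if bipartite and *bricks* otherwise. A *Petersen brick* is the Petersen graph, possibly with parallel edges.

**Theorem 10** (Edmonds, Lovász and Pulleyblank [7]; Lovász [16]). *The above decomposition can be computed in polynomial time. Let $\mathcal N$ be the set of perfect matchings of a brick or a brace. Then $\bar L(\mathcal N)$ consists of the integer vectors of degree zero at every vertex. We have $L(\mathcal N)=\bar L(\mathcal N)$ except for a Petersen brick. There $L(\mathcal N)$ has index two, and is defined by an even sum on the edges of a 5-cycle, parallel edges included.*

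Delete the edges of $H$ that $\mathcal M$ does not use. Edmonds' algorithm [5] gives a laminar family of odd sets such that $\mathcal M$ consists of the perfect matchings with exactly one edge in each of their cuts.

Let $C$ be one of these cuts, and let $H_1,H_2$ arise by contracting its two shores. Assign each remaining cut to a graph $H_i$ in which it survives. Let $\mathcal M_i$ be the set of perfect matchings of $H_i$ meeting each assigned cut once. Then $\mathcal M$ consists of the unions of a member of $\mathcal M_1$ and a member of $\mathcal M_2$ that use the same edge of $C$. The usual gluing argument [1, 4, 16] applies.

**Lemma 11.** *We have $\tau(\mathcal M)\cong\tau(\mathcal M_1)\oplus\tau(\mathcal M_2)$. A vector lies in $L(\mathcal M)$ if and only if its restrictions lie in $L(\mathcal M_1)$ and $L(\mathcal M_2)$.*

*Proof.* For each $e\in C$, fix $M^e\in\mathcal M$ containing $e$. Put
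$$W=\Big\{\sum_{e\in C}\lambda(e)M^e\ \Big|\ \lambda\in\mathbf Z^C,\ \lambda(C)=0\Big\},$$
and let $W_i$ be its restriction to $H_i$. Let $L_i$ consist of the vectors of $L(\mathcal M_i)$ vanishing on $C$. Then $L(\mathcal M_i)=W_i\oplus L_i$.

A vector of $L_i$ is an integer combination of members of $\mathcal M_i$ in which, for each $e\in C$, the coefficients of the matchings through $e$ sum to zero. Complete each such matching by $M^e$ on the other shore. This shows that the vector, extended by zeros, lies in $L(\mathcal M)$. Hence $L(\mathcal M)=W\oplus L_1\oplus L_2$.

The same argument with real coefficients gives the corresponding decompositions of $\bar L(\mathcal M_i)$ and $\bar L(\mathcal M)$, with the same $W_i$ and $W$. Both assertions follow. □

### 3.3 Proofs of the main results

*Proof of Theorem 1.* Apply Lemma 11 to all the cuts of the laminar family. In each resulting graph, all perfect matchings are allowed and every edge lies in one. Split these graphs into components, over which $L$ and $\bar L$ are direct sums. Continue with tight cuts, to which Lemma 11 applies equally. Let $p$ be the number of Petersen bricks obtained. Theorems 8 and 10 and Lemma 9 give
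$$\tau(\mathcal F)=\tau(\mathcal Y)\cong\tau(\mathcal M)\cong(\mathbf Z/2\mathbf Z)^p.$$

Now let $w$ be rational. We can optimize a linear function over $\mathcal F$ by perturbing $w$ and using [11] or [21]. This finds $A^*$.

It also finds the relation $\sim$. Two arcs $a,a'$ of $D_X$ entering $C$ are related exactly when there are children $C_1,C_2$, possibly equal, such that:

- $a$ is $\{C_1\}$-usable and $a'$ is $\{C_2\}$-usable, and
- some $F\in\mathcal F$ has $C_1,C_2\in S_X(F)$ and $C\notin S_X(F)$.

The indicator of membership of a child in $S_X(F)$ is one minus its in-degree in $F_X$. So the second condition is tested by one linear optimization over $\mathcal F$.

Thus $H$ and its decomposition are computable in polynomial time. Theorem 10 and Lemma 11 describe $L(\mathcal M)$ by polynomially many equations and congruences. A Hermite normal form computation gives a basis. Its image generates $L(\mathcal F)$, and a second such computation gives a basis of $L(\mathcal F)$. □

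*Proof of Corollary 2.* Find some $F_0\in\mathcal F$ and a basis of $L(\mathcal F)$. A solution exists if and only if $\ell(F_0)\not\equiv r$ or some basis vector $z$ has $\ell\cdot z\not\equiv0\pmod q$.

To find a solution, process the edges in turn. Split the current family into the members containing the edge and those avoiding it, and keep a part that passes the test. Each nonempty part is the optimal set of a lexicographic perturbation of $w$ of polynomial size, so Theorem 1 applies to it. □

### 3.4 Remarks

**Remark 12.** The bounds of Lemma 6 are needed. Take edges $su,su'$ and arcs $uv,vu,u'v,vu'$, all of weight zero. The perfect matching forests are $\{su,uv,vu'\}$ and $\{su',u'v,vu\}$. Lemma 4 retains no two-element subset of $\{u,v,u'\}$. So (3) also admits $\{su,u'v,vu'\}$, which lies outside their affine hull.

**Remark 13.** For the set of all perfect matchings of a graph, $p>0$ requires a Petersen minor [16]. This fails for perfect matching forests. Delete an edge $uv$ from the Petersen graph. Add one arc into $u$ and one into $v$, each parallel to a remaining edge. The other eight vertices must be matched, so by parity a perfect matching forest uses both arcs or neither. The two arcs together play the role of $uv$. Hence $p=1$, although the underlying simple graph has only 14 edges.

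## 4 A separation algorithm

This section proves Theorem 3 for an arbitrary mixed graph. The subpartitions of $V$ do not form a distributive lattice, so odd submodular minimization does not apply to them directly. We show that it suffices to consider parts that are subtrees of a single tree.

Let $x$ satisfy (1), and let $\rho(X)$ be the total $x$-value of the arcs entering $X$. A nonempty set $X$ is *in-solid* if $\rho(Y)>\rho(X)$ for every nonempty $Y\subsetneq X$. We use two known results.

**Theorem 14** (Bárász, Becker and Frank [2]). *For a digraph with nonnegative capacities, there is a tree on its vertex set, not necessarily a subgraph, in which every in-solid set induces a subtree. It can be found in strongly polynomial time by minimum cut computations.*

**Theorem 15** (Goemans and Ramakrishnan [12]; see also [13]). *Let $\mathcal C$ be a family of subsets of a $k$-element set that is closed under union and intersection and contains the empty set and the ground set. A submodular function on $\mathcal C$ can be minimized over the members of odd cardinality by solving $O(k^2)$ subproblems. Each asks for the smallest minimizer among the members containing one prescribed element and avoiding another.*

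*Proof of Theorem 3.* For a subpartition $\mathcal L$ with union $U$, put
$$\sigma(\mathcal L)=2|U|-|\mathcal L|-2x(\gamma(\mathcal L)).$$
The violation of (2) is $(1-\sigma(\mathcal L))/2$, so we must minimize $\sigma$ subject to $|\mathcal L|$ being odd. We have
$$\sigma(\mathcal L)=2g(U)+2\sum_{X\in\mathcal L}\rho(X)-|\mathcal L|,\qquad g(U)=|U|-x(E[U])-\sum_{v\in U}x(\delta^-v).$$
By (1), the function $g$ is nondecreasing.

Replace each part $X$ by an inclusion-minimal minimizer of $\rho$ among its nonempty subsets. The new parts are in-solid, their number is unchanged, and $\sigma$ does not increase. So we may restrict the parts to subtrees of the tree $(V,T)$ from Theorem 14.

Let $\mathcal C$ consist of the sets $U\cup Q$, where $U\subseteq V$ and $Q\subseteq T$, such that $U$ contains the ends of all edges of $Q$. This family is closed under union and intersection. Taking the components of $(U,Q)$ is a bijection from $\mathcal C$ to the subpartitions into subtrees, and $|\mathcal L|=|U|-|Q|$. Hence $|\mathcal L|$ is odd exactly when $|U\cup Q|$ is odd.

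Let $T(a)$ be the edge set of the tree path joining the ends of an arc $a$. Then
$$\sigma(\mathcal L)=|U|+|Q|-2x(E[U])-2\sum_{a\in A:\ T(a)\subseteq Q}x(a).$$
This is a submodular function on $\mathcal C$, so Theorem 15 applies with $k=2n-1$.

Each subproblem is a closure problem. Every vertex and every tree edge costs one, and every $e\in E\cup A$ earns $2x(e)$. Choosing a tree edge or an undirected edge requires choosing its ends, and choosing an arc $a$ requires choosing $T(a)$. By [18], the smallest optimal closure, with one element forced in and one forced out, is found by one minimum cut computation in a network with $O(n+m)$ nodes. □
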